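# Convex shift-invariant priors with exact global minima in sparse blind deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a sparse filter and a sparse source from their convolution. Benichoux, Vincent and Gribonval proved that an $\ell^1$ prior on the filter, combined with any shift-invariant seminorm on the source, gives a cost that is minimized by a Dirac filter. We ask which factorization comes next. If the Dirac pulse is made expensive, does the minimum slide to another useless pair, or does it jump to the true one? We prove that it jumps. For signals of length $T$ with random supports and signs, we give an explicit shift-invariant norm, equal to the $\ell^1$ norm near the true signals, for which the true pair is the only optimal factorization up to the usual symmetries. Both signals may have as many as $T/\mathrm{polylog}\,T$ nonzero samples, and recovery is stable under noise. We also determine, up to logarithmic factors, the price that this norm must put on the Dirac pulse.

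***Index Terms*—** blind deconvolution, sparsity, MAP estimation, global minima, exact recovery

## 1. INTRODUCTION

In blind deconvolution, one observes $x=a*s$ and seeks both the filter $a$ and the source $s$. The maximum a posteriori (MAP) approach minimizes a data fidelity term plus a penalty on each factor. It often returns the trivial pair $(\delta_0,x)$ [2, 3]. Benichoux, Vincent and Gribonval [1] traced this failure to a single inequality, valid for an $\ell^1$ filter prior and every shift-invariant source seminorm. They also observed numerically that a sufficiently sparse true pair is often a local minimum.

Their result says nothing about the factorizations whose cost lies between that of the trivial pair and that of the truth. Every invertible filter gives a factorization of $x$, so there could be many such pairs, unrelated to either one. In that case, penalizing the Dirac pulse would only move the problem elsewhere.

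Known remedies include nonconvex source priors [4] and $\ell^2$ normalization of the filter [5, 6]. With the latter, Kuo et al. [7] obtain exact recovery of a generic filter of length $p$ from a signal of length $\mathrm{poly}(p)$ and density up to about $p^{-3/4}$. Their analysis describes the cost in one region. Sun and Donoho [8] recover the filter by convex optimization, given an initial approximation of it. Guarantees with nearly as many unknowns as samples are available in random subspaces or random dictionaries [9–11], models that remove shift invariance. The idea of bounding the peak of the spectrum, which we use below, comes from those three works. In the canonical basis, sparsity alone does not ensure identifiability in the worst case [12].

We show that, for random sparse signals, every false factorization that is no more expensive than the truth has a factor with a large peak gain. Penalizing this gain keeps the priors convex and shift-invariant, and makes the global minimum exact. We know of no earlier guarantee of this kind. It needs no short filter, random dictionary or initial guess, and it holds up to nearly linear sparsity.

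Section 2 defines the model and the priors. Section 3 states the results, and Section 4 gives the two steps that lead to them. Section 5 concludes. All proofs are collected in the appendix.

## 2. SPARSE PRIORS WITH A BOUNDED GAIN

Signals are real functions on a finite abelian group $G$ of order $T$. The choice $G=\mathbb Z/T\mathbb Z$ gives circular convolution. For a character $\chi$, let $\hat f(\chi)=\sum_tf(t)\overline{\chi(t)}$. The *peak gain* of $f$ is $\|f\|_*=\max_\chi|\hat f(\chi)|$, and
$$\|f\|_\infty\le\|f\|_2\le\|f\|_*\le\|f\|_1 .$$

We write $(a,s)$ for the true pair and $(b,c)$ for a candidate. The obstruction found in [1] is the following.

**Lemma 1** [1, Proposition 1 and its proof]. *Every shift-invariant seminorm satisfies $\|b*c\|\le\|b\|_1\|c\|$. Hence, for the penalty $\|b\|_1+\|c\|$, some rescaling of $(\delta_0,b*c)$ costs no more than $(b,c)$.*

Changing the source seminorm alone therefore cannot help. We use the following prior on both factors.

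**Definition 1.** *For $\gamma>0$, let*
$$N_\gamma(f)=\max\big(\|f\|_1,\ \|f\|_*/\gamma\big).$$

This is a shift-invariant norm. It is the $\ell^1$ norm when $\gamma\ge1$. For $\gamma<1$ it charges $1/\gamma$ for a Dirac pulse. We consider the problem
$$\min_{b,c}\ \lambda\|x-b*c\|_2^2+N_\gamma(b)+N_\gamma(c)\tag{P1}$$
and its noiseless form
$$\min_{b,c}\ N_\gamma(b)+N_\gamma(c)\quad\text{s.t. }b*c=x.\tag{P0}$$
A relative weight between the two penalties can be absorbed by rescaling.

Fix $1\le k\le T$ and $L\ge\log T$. The main case is $L=\log T$. The true pair is drawn as follows.

1. Two independent sets $A,S\subset G$ contain each point independently with probability $\rho=k/T$.
2. The magnitudes $|a|$ and $|s|$ vanish outside $A$ and $S$ respectively, and satisfy $\|a\|_1=\|s\|_1=1$ and $\|a\|_\infty,\|s\|_\infty\le L/k$. They are otherwise arbitrary, and may depend on $A$ and $S$.
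3. Given the sets and the magnitudes, $a=|a|u$ and $s=|s|v$. Here $u$ and $v$ consist of independent uniform signs on $A$ and $S$, and vanish elsewhere.

It is enough that condition 2 hold with probability $1-O(1/T)$, so normalized Bernoulli–Gaussian signals are included. Magnitudes may also vanish inside $A$ and $S$. This allows zero padding, hence linear convolution, as well as moderately different densities for the two signals.

About $k^2/T$ products of spikes contribute to each sample of $a*s$. We set
$$\nu=1+k^2/T .$$

Two pairs are *equivalent* if they differ by a scaling $(\alpha b,c/\alpha)$ with $\alpha\neq0$, by opposite shifts, and possibly by exchanging the factors. We define $\operatorname{dist}(b,c)$ as the infimum of $\|b'-a\|_1+\|c'-s\|_1$ over the pairs $(b',c')$ equivalent to $(b,c)$.

## 3. EXACTNESS OF GLOBAL MINIMA

### 3.1. Main result

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that $T\ge C_0$ and*
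$$\frac{L^{C_0}}{\sqrt k}\ \le\ \gamma\ \le\ \frac{L^{-C_0}}{\sqrt\nu}.\tag{1}$$
*Then, with probability $1-O(1/T)$, we have $N_\gamma(a)=N_\gamma(s)=1$ and, for all $b,c\in\mathbb R^G$,*
$$\operatorname{dist}(b,c)\le L^{C_0}\Big[\big(N_\gamma(b)N_\gamma(c)-1\big)_++k\,\|b*c-a*s\|_2\Big].\tag{2}$$

Remarks:

- The interval (1) is nonempty whenever $2L^{4C_0}\le k\le T/(2L^{4C_0})$. The sparsity range is thus optimal up to logarithmic factors. It extends far beyond $k=\sqrt T$, where the observation stops being sparse.
- For $L^{6C_0}\le k\le\sqrt T$, one can take $\gamma=L^{-2C_0}$ without knowing $k$. The prior is then within a polylogarithmic factor of the $\ell^1$ norm everywhere.
- The true signals have peak gain at most $L^2/\sqrt k<\gamma$. Thus $N_\gamma$ equals the $\ell^1$ norm in a neighborhood of each.
- Up to powers of $L$, $\|a*s\|_2$ is $1/k$. The last term of (2) is therefore a relative error.

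The next three statements hold on the event of Theorem 1.

**Corollary 1.** *For $x=a*s$, the global minima of* (P0) *are exactly the pairs $\pm\big(a(\cdot-t),s(\cdot+t)\big)$, $t\in G$, and the same pairs with the factors exchanged.*

**Corollary 2.** *Let $\|x-a*s\|_2\le\omega/k$ with $0<\omega\le L^{-C_0}$, and let $\lambda=L^{C_0}k^2/\omega$. Every global minimum of* (P1) *satisfies $\operatorname{dist}(b,c)\le6L^{2C_0}\omega$.*

We can also describe the pairs that compete with the truth for the original $\ell^1$ cost.

**Corollary 3.** *Suppose that $b*c=a*s$ and $\|b\|_1\|c\|_1\le\|a\|_1\|s\|_1$. Then either $(b,c)$ is equivalent to $(a,s)$, or some $f\in\{b,c\}$ satisfies $\|f\|_*>\gamma\|f\|_1$.*

### 3.2. Return of the trivial solution

The upper end of (1) is sharp up to the power of $L$.

**Proposition 1.** *Let $T$ be large and $\gamma\ge\min(1,L^5/\sqrt\nu)$. With probability $1-O(1/T)$,*
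$$N_\gamma(\delta_0)\,N_\gamma(a*s)\le N_\gamma(a)\,N_\gamma(s),$$
*and the inequality is strict if $\gamma<1$.*

The critical price of a Dirac pulse is therefore $\max(1,k/\sqrt T)$, up to powers of $L$. Below this price, a rescaled trivial pair is at least as cheap as the truth. Above it, the truth is cheaper than every other factorization.

## 4. FROM GLOBAL TO LOCAL ANALYSIS

We write $U\lesssim V$ for $U\le L^CV$, with $C$ an absolute constant. We fix $\eta=L^{-C_1}$ with $C_1$ large, and then take $C_0$ large in terms of $C_1$. The exponents hidden in $\lesssim$ never depend on $C_0$ or $C_1$. For a candidate $(b,c)$, put
$$w=b*c-a*s,\qquad \ell=\|b-a\|_1+\|c-s\|_1,\qquad \varepsilon=\sum_{t\notin A}|b(t)|+\sum_{t\notin S}|c(t)| .$$
Under (1), the following two lemmas hold with probability $1-O(1/T)$, simultaneously for all candidates.

The first step is global. Any approximate factorization correlates with $u*v$. For factors of small gain, this is possible only if they concentrate on translates of the true supports.

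**Lemma 2.** *If $N_\gamma(b)N_\gamma(c)\le1+\eta^2$ and $k\|w\|_2\le\eta^2$, then some equivalent pair satisfies*
$$\langle b,u\rangle=1,\quad|\langle c,v\rangle-1|\le\eta,\quad\varepsilon\le\eta,\quad N_\gamma(b)\le2,\quad N_\gamma(c)\le2.\tag{3}$$

Condition (3) still allows very wrong amplitudes. The second step shows that the cost grows linearly throughout this region.

**Lemma 3.** *If* (3) *holds, $\ell>0$ and $k\|w\|_2\le\eta\ell$, then $\ell\lesssim\varepsilon$ and $\|b\|_1\|c\|_1\ge1+\varepsilon/2$.*

A direct union bound cannot prove these lemmas, because the candidates have more degrees of freedom than there are random signs. Instead, we write each candidate as an average of much sparser signals and apply the union bound to those.

## 5. CONCLUSION

The pitfall of [1] can be removed while keeping the priors convex and shift-invariant. For random sparse signals, once the peak gain is penalized enough to exclude the Dirac pulse with a polylogarithmic margin, the MAP estimate is exact and stable.

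The result concerns the cost function. Problem (P1) remains nonconvex in the pair $(b,c)$, and we give no efficient algorithm for it. The exponent $C_0$ is large and has not been optimized. Random signs are essential for this prior, since $\|f\|_*=\|f\|_1$ when $f\ge0$. Nonnegative blurs and time-frequency source priors are not covered.

## Appendix

### Notation and tools

Let $\mu$ be the uniform probability measure on the characters, so that $\langle f,g\rangle=\int\hat f\,\overline{\hat g}\,d\mu$. Let $P_X$ denote restriction to $X\subset G$, and $Q_E$ the orthogonal projection onto a set $E$ of frequencies. Put $\tilde f(t)=f(-t)$ and $y=u*v$. Let $\mathcal X$ be the indexed family of the $2T$ translates $A+t$ and $S+t$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Set $\tau=\gamma\sqrt\nu$. By (1),
$$\gamma\le\tau\le L^{-C_0}\le\eta^2,\qquad \rho+1/k=\nu/k\le\tau^2 .$$

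Besides the Chernoff and Hoeffding bounds, we use three published results.

**(T1)** *Hanson–Wright inequality* [13]. If $\zeta$ is a vector of independent uniform signs, then $|\zeta^\top W\zeta-\operatorname{tr}W|\le C(\sqrt r\|W\|_F+r\|W\|)$ with probability at least $1-2\exp(-r)$.

**(T2)** *Matrix Bernstein inequality* [14, Corollary 6.2.1]. Let $Y$ be a random matrix with at most $T$ rows and columns. Suppose that $\|Y\|\le U$ and $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le V$. The average $\bar Y$ of $n$ independent copies satisfies $\mathbb E\|\bar Y-\mathbb EY\|\le\sqrt{2V\log(2T)/n}+U\log(2T)/n$.

**(T3)** *Restricted isometry of Fourier samples* [15], [16, Theorem 12.31]. Take $m\ge Cr\log^4T$ independent uniform points $t_j\in G$. With probability at least $1-1/T$, every $f$ with at most $r$ nonzero Fourier coefficients satisfies $\sum_j|f(t_j)|^2\le(2m/T)\|f\|_2^2$.

### The typical event

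Properties (E1)–(E5) below hold together with probability $1-O(1/T)$.

**(E1)** *We have $|A|,|S|\le2k$. Distinct members of $\mathcal X$ meet in $\lesssim\nu$ points, and $|A\cap(t-S)|\lesssim\nu$ for all $t$.*

This follows from Chernoff's bound. For $A\cap(A+t)$ with $t\neq0$, first split the pairs $\{p,p-t\}$ into three classes of disjoint pairs, and likewise for $S$.

**(E2)** *For all $X\in\mathcal X$ and all $E$, $\|P_XQ_E\|^2\lesssim\mu(E)+\rho$.*

The set $A$ is distributed as the set of values of a Poisson number of uniform points, with mean $-T\log(1-\rho)$. With probability $1-O(1/T)$, it lies among the first $\lceil2k\rceil$ of these points. By (T3), $\|P_AQ_E\|^2\le6\rho$ whenever $|E|\le r=\lfloor k/(C\log^4T)\rfloor$. Splitting a general $E$ into $\lceil|E|/r\rceil$ blocks gives the claim for $A$. The same argument applies to $S$, and $Q_E$ commutes with shifts.

**(E3)** *There is $J_0\lesssim\eta^{-15}$ such that, if $\|f\|_1\le1$ and $\|f\|_\infty\le1/J_0$, then fewer than $2J_0$ members $X\in\mathcal X$ have $\|P_Xf\|_1>\eta^3$.*

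This is a weak form of known facts on random Cayley graphs [17], and we include a proof. Let $\beta=\eta^3$, $r=\lceil3L/\beta\rceil$ and $J_0=\lceil4r^4/\beta\rceil$. Among $r^2$ given distinct points, a fraction at least $\beta/2$ lies in $A$ with probability at most $(6\rho/\beta)^{\beta r^2/2}\le T^{-3r}$. By a union bound, we may assume that this happens for no array of distinct differences $(i_j-t_l)_{j,l\le r}$.

Suppose that $\|P_{A+t}f\|_1>\beta$ for at least $J_0$ values of $t$. Draw the $t_l$ independently and uniformly among these values. Draw the $i_j$ independently from the law $|f|+(1-\|f\|_1)/T$, whose atoms are at most $2/J_0$. The expected fraction of differences lying in $A$ exceeds $\beta$. But some two differences coincide with probability at most $r^4/J_0\le\beta/4$, so this expectation is at most $3\beta/4$. This is a contradiction. The same argument applies to $S$.

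**(E4)** *We have $\|a\|_*,\|s\|_*\le L^2/\sqrt k$ and $\|u\|_*,\|v\|_*\lesssim\sqrt k$. Moreover,*
$$\|\tilde s*y-u\|_\infty+\|\tilde a*y-v\|_\infty\lesssim\tau .$$

The gain bounds follow from Hoeffding's inequality, since $\|a\|_2^2,\|s\|_2^2\le L/k$. Let $h=\tilde s*v-\delta_0$, so that $h(0)=0$. For $t\ne0$, $h(t)$ is a centered quadratic form in $v$ with $\lesssim\nu$ coefficients, each at most $L/k$. By (T1), $\|h\|_\infty\lesssim\sqrt\nu/k$. Hoeffding's inequality in $u$ then gives $\|\tilde s*y-u\|_\infty=\|h*u\|_\infty\lesssim\sqrt{\nu/k}\le\tau$. The other term is symmetric.

The last property uses Maurey's empirical method [18]. Let $\mathcal D_n$ be the set of averages of $n$ elements of $\{0\}\cup\{\pm\delta_t:t\in G\}$. Given $\|f\|_1\le1$, a *sample* $f'\in\mathcal D_n$ of $f$ is the average of $n$ independent draws. Each draw equals $\operatorname{sgn}(f(t))\delta_t$ with probability $|f(t)|$, and is $0$ with the remaining probability. Then $\mathbb Ef'=f$, and for every linear map $R$,
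$$\mathbb E\|R(f'-f)\|_2^2\le\frac1n\sum_t|f(t)|\,\|R\delta_t\|_2^2,\qquad\mathbb E\|f'-f\|_*^2\le\frac{L^2}n.\tag{4}$$
The second bound follows from Hoeffding's inequality at each frequency.

Call a set of frequencies *$n$-simple* if it has the form
$$\{\max(|\hat f|,|\hat g|)\le z\}\quad\text{or}\quad\{|\hat f|\ge\max(|\hat g|,z)\},\qquad f,g\in\mathcal D_n,\ z>0 .$$
Similar level sets are used in [19]. There are $T^{O(n)}$ such sets. Each is invariant under conjugation, so its projection is real.

Fix the sets $A,S$ and the magnitudes. Up to a scalar, every matrix or vector to which we apply (E5) is specified by an integer $n\le T$, an $n$-simple set, at most two elements of $\mathcal D_n$, and two subsets of $G$ of size at most $n$. This leaves $T^{O(n)}$ choices for each $n$. One vector tested against $v$ also depends on $u$, or conversely, and there we condition on the other signs. We apply (T1) with $r=Cn\log T$, including to $H^\top H$ and $HH^\top$, together with Hoeffding's inequality and a union bound.

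**(E5)** *For all these matrices $H,W$ and vectors $h$,*
$$|u^\top Hv|+\sqrt n\big(\|Hv\|_2+\|H^\top u\|_2\big)\lesssim\sqrt n\|H\|_F+n\|H\|,$$
$$|v^\top Wv-\operatorname{tr}W|\lesssim\sqrt n\|W\|_F+n\|W\|,\qquad|\langle h,v\rangle|\lesssim\sqrt n\|P_Sh\|_2,$$
*and likewise with $(u,A)$ in place of $(v,S)$.*

From now on we fix an outcome satisfying (E1)–(E5). Expectations refer only to sampling.

### A uniform correlation estimate

For a signal $h$, let $\mathcal H(h)$ be the $A\times S$ matrix with entries $h(p+q)$. Then $\mathcal H(h)\zeta=P_A(h*\tilde\zeta)$ and $u^\top\mathcal H(h)v=\langle h,y\rangle$. Using (E1) for the last bound, we have
$$\|\mathcal H(h)\|\le\|h\|_*,\qquad\|\mathcal H(Q_Eh)\|\le\|P_AQ_E\|\,\|Q_Eh\|_*,\qquad\|\mathcal H(h)\|_F\lesssim\sqrt\nu\|h\|_2.\tag{5}$$
Given $\Gamma_1,\Gamma_2\subset G$, define the $A\times S$ matrix
$$Z(f,g)(p,q)=\sum_{t\in\Gamma_1}f(p+t)g(q-t)+\sum_{t\in\Gamma_2}f(q+t)g(p-t).$$

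**Lemma 4.** *Let $J=|\Gamma_1|+|\Gamma_2|+1\le n\le T$ and $0<\beta\le1$. Let $\Omega$ be $n$-simple, $Q=Q_\Omega$ and $\bar Q=I-Q$. Assume the following for both $h\in\{f,g\}$ and all $X\in\mathcal X$:*

*(i) $\|h\|_1\le1$ and $\|Qh\|_*\lesssim n^{-1/2}$;*

*(ii) $\|P_{A+t}f\|_1+\|P_{S-t}g\|_1\lesssim\beta$ for $t\notin\Gamma_1$, and $\|P_{S+t}f\|_1+\|P_{A-t}g\|_1\lesssim\beta$ for $t\notin\Gamma_2$;*

*(iii) $J^2\big(\|h\|_\infty+n\|P_X\bar Qh\|_2^2+\mu(\Omega^c)+\nu/n\big)\lesssim\beta$.*

*Then $H=H(f,g):=\mathcal H(Q(f*g))-Z(f,g)$ satisfies*
$$|u^\top Hv|+\sqrt n\big(\|Hv\|_2+\|H^\top u\|_2\big)\lesssim n\|H\|+\sqrt\beta .$$
*The hidden exponent depends only on those in the hypotheses.*

*Proof.* Take independent samples $f',g'\in\mathcal D_n$, and put $\varphi=f'-f$ and $\psi=g'-g$. The matrix $H'=H(f',g')$ has mean $H$, and each of its values satisfies (E5). By Jensen's inequality, it suffices to prove
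$$\mathbb E\|H'\|_F\lesssim\sqrt{\beta/n},\qquad\mathbb E\|H'-H\|\lesssim\sqrt\beta/n.\tag{6}$$

By (4), (i) and (iii), each $h\in\{f,g,f',g'\}$ satisfies
$$\mathbb E\|Qh\|_*^2\lesssim\frac1n,\qquad\mathbb E\|P_X\bar Qh\|_2^2\lesssim\frac\beta{J^2n},\qquad\mathbb E\|P_Xh\|_2^2\lesssim\frac1n.\tag{7}$$
The matrix $Z(f',g')$ is a sum of fewer than $J$ rank-one matrices, with norms of the form $\|P_Xf'\|_2\|P_{X'}g'\|_2$. Hence (5) and (7) give $\mathbb E\|H'\|_F\lesssim(\sqrt\nu+J)/n$. By (iii), this proves the first half of (6).

For the second half, write $H'-H=H(\varphi,g')+H(f,\psi)$. With $h=Qg'$,
$$H(\varphi,g')=\big[\mathcal H(\varphi*h)-Z(\varphi,h)\big]-Z(\varphi,\bar Qg').$$
By (4) and (7), the last term has expected norm $\lesssim\sqrt\beta/n$.

Given $g'$, the bracket is the centered average of $n$ independent matrices. Each equals $\operatorname{sgn}(f(i))Y_i$ with probability $|f(i)|$, where
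$$Y_i(p,q)=h(p+q-i)\big[1-\mathbf 1_{\Gamma_1}(i-p)-\mathbf 1_{\Gamma_2}(i-q)\big].$$
The indicators select rows or columns, so $\|Y_i\|\le3\|h\|_*$. For a unit vector $\zeta$ supported in $S$,
$$(Y_i\zeta)(p)=\mathbf 1_{\Gamma_1^c}(i-p)\,(h*\tilde\zeta)(p-i)-\sum_{t\in\Gamma_2}\zeta(i-t)h(p-t).$$
Consequently, by (ii) and (iii),
$$\sum_i|f(i)|\,\|Y_i\zeta\|_2^2\le2\sum_{t\notin\Gamma_1}(h*\tilde\zeta)(-t)^2\,\|P_{A+t}f\|_1+2J^2\|f\|_\infty\|h\|_2^2\lesssim\beta\|h\|_*^2 .$$
Exchanging $(A,\Gamma_1)$ with $(S,\Gamma_2)$ gives the same bound for $Y_i^\top$. Since $1/n\lesssim\beta$, (T2) shows that the bracket has conditional expected norm $\lesssim\sqrt{\beta/n}\,\|h\|_*$. Averaging over $g'$ gives $\mathbb E\|H(\varphi,g')\|\lesssim\sqrt\beta/n$.

Transposition exchanges $f$ with $g$, $A$ with $S$, and each $\Gamma_j$ with $-\Gamma_j$. It preserves the hypotheses. The same argument, with $h=Qf$, therefore bounds $H(f,\psi)$. This proves (6). □

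### Proof of Lemma 2

By (E4),
$$|\langle b*c,y\rangle-1|\le|\langle a,\tilde s*y-u\rangle|+\|w\|_2\|y\|_2\lesssim\eta^2 .$$
In particular $b,c\ne0$, and we can rescale so that $N_\gamma(b)=N_\gamma(c)\le1+\eta^2$.

We apply Lemma 4 to $f=b/2$ and $g=c/2$, with $Q=I$, $\beta=\eta^3$ and $n=\lceil\sqrt\nu/\gamma\rceil$. Then $\nu/n\le\tau$ and $n\gamma^2\le2\tau$. Let $\Gamma_1$ and $\Gamma_2$ consist of the shifts at which one of the corresponding masses in (ii) exceeds $\beta$. By (E3), $J\le4J_0$. For $C_0$ large we have $J^2\tau\le\beta$, and all the hypotheses hold. Since $\|H\|\le J\gamma^2$, we obtain $|u^\top Hv|\lesssim\eta^{3/2}$.

Put $\theta=\eta/100$. For $C_1$ large, it follows that
$$u^\top Z(b,c)v=\sum_jb_jc_j\ge1-\theta .$$
Here $b_j$ is the inner product of $b$ with a shift of $u$ or $v$, and $c_j$ is the inner product of $c$ with the opposite shift of the other one. Different indices $j$ use different members of $\mathcal X$. By (E1) and the Cauchy–Schwarz inequality on their intersections,
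$$\sum_j|b_j|\le\|b\|_1+L^{O(1)}J^2\sqrt\nu\,\|b\|_2\le1+\theta,$$
and likewise $\sum_j|c_j|\le1+\theta$.

Hence some $j$ has $|b_j|\ge1-2\theta$. The other $|b_i|$ sum to at most $3\theta$, so $b_jc_j\ge1-5\theta$. Apply the corresponding shift, exchange the factors if necessary, and rescale so that $\langle b,u\rangle=1$. Both $|b_j|$ and $|c_j|$ lie in $[1-6\theta,1+\theta]$, so the new pair satisfies
$$N_\gamma(b),N_\gamma(c)\le1+8\theta,\qquad1-5\theta\le\langle c,v\rangle\le1+8\theta .$$
Finally, $\varepsilon\le\|b\|_1-\langle b,u\rangle+\|c\|_1-\langle c,v\rangle\le21\theta\le\eta$. □

### The spectrum of the error

Assume (3) and $\ell>0$. Put $d=b-a$, $e=c-s$ and
$$\xi=\|P_Ad\|_2+\|P_Se\|_2,\quad\sigma=k^{-1/2}+\xi,\quad F=\max(|\hat d|,|\hat e|),\quad D=\ell\rho+\sqrt\nu\,\xi .$$
Then $\langle d,u\rangle=0$, $|\langle e,v\rangle|\le\eta$ and $\varepsilon\le\ell\le6$. Also $\sigma\le7\gamma$ and $F\le\min(\ell,3\gamma)$.

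**Lemma 5.** *There is $K$ with $1\le K\lesssim1$ such that, for all $z\ge K\ell\sigma$,*
$$\mu\{F>z\}\lesssim\frac{\ell^2/T+k\|w\|_2^2}{z^2}+\ell D.\tag{8}$$

*Proof.* Let $M\ge4L$ be a power of $L$, to be fixed at the end, and let $K=M^2$. Until then, hidden exponents do not depend on $M$. We may assume $z\le\ell$. Set $n=\lceil(M\ell/z)^2\rceil$, so that $\sqrt n\,\sigma\le2/M$.

By (4), there are $d^\circ,e^\circ\in\ell\mathcal D_n$ within $Lz/M$ of $d,e$ in the norm $\|\cdot\|_*$. The set $\{F>z\}$ is covered by the $n$-simple set
$$E=\{|\hat d^\circ|\ge\max(|\hat e^\circ|,z/2)\}$$
and the analogous set with $d^\circ,e^\circ$ exchanged. We treat $E$ using $w=d*c+a*e$. The other set is treated symmetrically, using $w=d*s+b*e$.

Let $m=\mu(E)$, and suppose that $m$ exceeds $M^4$ times the right side of (8). Then
$$\frac{n(m+\rho)}k\le\frac{6m}{M^2},\qquad\frac{\|w\|_2}z\le\frac{\sqrt{m/k}}{M^2},\qquad\ell D\le\frac m{M^4}.\tag{9}$$
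We estimate the three terms of $\langle Q_Es,v\rangle=\langle Q_Ec,v\rangle-\langle Q_Ee,v\rangle$.

*The term in $s$.* It equals $v^\top Wv$, where $W=P_SQ_EP_S\operatorname{diag}|s|$ has trace $m$. By (E2), $\|W\|\lesssim(m+\rho)/k$. Since $\operatorname{tr}(P_SQ_EP_S)\le2km$, we also have $\|W\|_F^2\lesssim m(m+\rho)/k$. Then (E5) and (9) give
$$|\langle Q_Es,v\rangle-m|\lesssim m/M .$$

*The term in $c$.* On $E$ we have $|\hat d|\ge z/4$, and
$$\hat c=-\hat a\,\hat e/\hat d+\hat w/\hat d,\qquad|\hat e/\hat d-\hat e^\circ/\hat d^\circ|\le8L/M .$$
Define $h$ by $\hat h=-\mathbf 1_E\,\hat a\,\hat e^\circ/\hat d^\circ$. By (E4) and (9),
$$\|h\|_2\lesssim\sqrt{m/k},\qquad\|Q_Ec-h\|_2\lesssim M^{-1}\sqrt{m/k}.\tag{10}$$
The list of possible vectors $h$ does not depend on $v$. So (E5), (E2) and (9) give
$$|\langle h,v\rangle|\lesssim\sqrt{n(m+\rho)m/k}\lesssim m/M .$$
Since $\|Q_Ev\|_2\lesssim\sqrt{mk}$, (10) now yields $|\langle Q_Ec,v\rangle|\lesssim m/M$.

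*The term in $e$.* Let $R=P_S(Q_E-mI)$, so that $\langle Q_Ee,v\rangle=m\langle e,v\rangle+\langle Re,v\rangle$. Sample $e/\ell$ in $\mathcal D_n$, apply (E5) to the image under $R$ of each value, and average using (4). This gives
$$|\langle Re,v\rangle|\lesssim\sqrt n\|Re\|_2+\Big(\ell\sum_q|e(q)|\,\|R\delta_q\|_2^2\Big)^{1/2}.\tag{11}$$
By (10) and (E4), $\|Q_Ee\|_2\lesssim\sqrt{m/k}$. The first term of (11) is thus $\lesssim\sqrt{n(m+\rho)m/k}+m\sqrt n\,\xi\lesssim m/M$.

For $q\notin S$, (E2) gives $\|R\delta_q\|_2^2\lesssim m(m+\rho)$, and these points carry mass at most $\varepsilon\le\min(\eta,\ell)$. For the points of $S$, put $\kappa=Q_E\delta_0$, so that $\kappa(0)=\|\kappa\|_2^2=m$. By (E1),
$$\sum_{q\in S}|e(q)|\,\|R\delta_q\|_2^2=\sum_{t\ne0}\kappa(t)^2\,\|P_{S\cap(S-t)}e\|_1\lesssim m\sqrt\nu\,\xi .$$
The second term of (11) is therefore $\lesssim(\eta m^2+m\ell D)^{1/2}\le m(\sqrt\eta+1/M)$.

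Together, the three estimates give $m\lesssim m(1/M+\sqrt\eta)$. This is false when $M$ is a sufficiently large absolute power of $L$ and $C_1$ is large. Fixing such an $M$ proves (8). □

### Proof of Lemma 3

*Step 1: the exceptional frequencies.* Since $k\|w\|_2\le\eta\ell$ and $\rho\le\eta^2$, Lemma 5 gives
$$\mu\{F>z\}\lesssim\frac{\eta^2\ell^2}{kz^2}+\ell D\qquad(z\ge K\ell\sigma).\tag{12}$$
Note that $D\lesssim\tau$ and $\gamma D\le\tau(\ell\sigma+\xi)$. Let $B=\{F>K\ell\sigma\}$. Then $\mu(B)\lesssim\eta^2$.

Split any $E\subset B$ into $O(L)$ dyadic pieces $E_z=E\cap\{z<F\le2z\}$, with $K\ell\sigma\le z\le\min(\ell,3\gamma)$. Let $m=\mu(E_z)$. By (E2),
$$\|P_XQ_{E_z}d\|_2\lesssim z\sqrt{m(m+\rho)}.$$
If the first term of (12) is the larger one, this is $\lesssim\eta\ell\sigma$. Otherwise $m(m+\rho)\lesssim D^2$, because $\ell\rho\le D$, and the bound is $\lesssim\gamma D$. The same holds for $e$. Summing over the pieces,
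$$\|P_XQ_Ed\|_2+\|P_XQ_Ee\|_2\lesssim\eta(\ell\sigma+\xi).$$

Taking $E=B$ gives $\xi\le2K\ell\sigma+L^{O(1)}\eta(\ell\sigma+\xi)$, and the last $\xi$ can be absorbed on the left. Thus, for all $E\subset B$ and $X\in\mathcal X$,
$$\xi\lesssim\ell\sigma,\qquad\|P_XQ_Ed\|_2+\|P_XQ_Ee\|_2\lesssim\eta\ell\sigma.\tag{13}$$
The same dyadic sum gives
$$\int_BF\,d\mu\lesssim\frac{\eta^2\ell}{k\sigma}+\gamma\ell D\lesssim\eta\ell\sigma.\tag{14}$$

*Step 2: the error cannot concentrate on the supports.* Let
$$\beta=\max(\eta,\varepsilon/\ell)\le1,\qquad n=\lceil\sqrt\beta/\sigma^2\rceil .$$
Then $n\sigma^2\le2\sqrt\beta$ and $\nu/n\lesssim\tau^2/\sqrt\eta\le\eta$. By (4), choose $d^\circ,e^\circ\in\mathcal D_n$ within $L/\sqrt n$ of $d/\ell,e/\ell$ in the norm $\|\cdot\|_*$. The set
$$\Omega=\{\max(|\hat d^\circ|,|\hat e^\circ|)\le K\sigma+L/\sqrt n\}$$
is $n$-simple, and $\Omega^c\subset B$.

We apply Lemma 4 with $\Gamma_1=\{0\}$ and $\Gamma_2=\emptyset$ to the pairs $(d/\ell,c/2)$ and $(a,e/\ell)$. By (E4), (13) and $c=s+e$, each of these four signals $h$ satisfies
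$$|\hat h|\lesssim\sigma\ \text{ off }B,\qquad|\hat h|\lesssim n^{-1/2}\ \text{ on }\Omega,\qquad\|P_XQ_Eh\|_2\lesssim\eta\sigma\ \text{ for }E\subset B .$$
In particular $\|P_Xh\|_2\lesssim\sigma$. For every member $X\ne A$ of $\mathcal X$, (E1) and (13) give
$$\|P_Xd\|_1\lesssim\varepsilon+\sqrt\nu\,\xi\lesssim\beta\ell,\qquad\|P_Xa\|_1\lesssim\nu/k\le\beta .$$
The same bounds hold for $e$ and $s$ when $X\ne S$, and so $\|P_Xc\|_1\lesssim\beta$ there. These translates cover $G$, so also $\|h\|_\infty\lesssim\beta$. Hypotheses (i)–(iii) follow.

To bound $\|H\|$, split $\Omega$ into $B^c$ and $B\cap\Omega$. By (5) and (E2), both pairs have $\|H\|\lesssim\sigma^2+\eta/n\lesssim\sqrt\beta/n$. Lemma 4 then gives
$$\|Hv\|_2+\|H^\top u\|_2\lesssim\sqrt{\beta/n}\le\beta^{1/4}\sigma .$$
Adding the two matrices with weights $2\ell$ and $\ell$ produces
$$\mathcal H(Qw)-(P_Ad)(P_Sc)^\top-a\,(P_Se)^\top .$$
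Applied to $v$, or transposed and applied to $u$, the first term has norm $\lesssim\sqrt k\|w\|_2\le\eta\ell\sigma$. Since $\langle d,u\rangle=0$ and $\langle a,u\rangle=1$, we obtain
$$\|P_Se\|_2+\big\|\langle c,v\rangle P_Ad+\langle e,v\rangle a\big\|_2\lesssim\beta^{1/4}\ell\sigma .$$
Also $\langle c,v\rangle\ge1/2$ and $|\langle e,v\rangle|\,\|a\|_2\lesssim\|P_Se\|_2$. Hence, for an absolute constant $C_2\ge0$,
$$\xi\le L^{C_2}\beta^{1/4}\,\ell\,(k^{-1/2}+\xi).$$

Suppose that $L^{C_2}\beta^{1/4}\le1/100$. Since $\ell\le6$, this gives $\xi\le\ell/(94\sqrt k)$. It also gives $\varepsilon\le\ell/100$. Then $\ell\le\varepsilon+\sqrt{2k}\,\xi<\ell$, which is impossible.

So $\beta>(100L^{C_2})^{-4}$, which exceeds $\eta$ for $C_1$ large. Therefore $\beta=\varepsilon/\ell$ and
$$\ell\lesssim\varepsilon\le\eta .$$
By (13), we now have $\xi\lesssim\eta\sigma$, and so $\sigma\le2/\sqrt k$.

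*Step 3: growth of the cost.* We have $w=d*s+a*e+d*e$. On $B$, this identity gives $|\hat d\hat e|\lesssim|\hat w|+F/\sqrt k$. Off $B$, we have $|\hat d\hat e|\lesssim\ell^2/k$. By (E4) and (14),
$$|\langle d*e,y\rangle|\lesssim k\int|\hat d\hat e|\,d\mu\lesssim\ell^2+k\|w\|_2+\sqrt k\int_BF\,d\mu\lesssim\eta\ell .$$
Also $|\langle w,y\rangle|\lesssim\eta\ell$. By (E4), the terms $\langle d*s,y\rangle$ and $\langle a*e,y\rangle$ differ from $\langle d,u\rangle=0$ and $\langle e,v\rangle$ by $\lesssim\tau\ell$. Pairing the identity with $y$ thus gives $|\langle e,v\rangle|\lesssim\eta\ell\lesssim\eta\varepsilon$. For $C_1$ large, $|\langle e,v\rangle|\le\varepsilon/4$.

Let $\varepsilon_b$ and $\varepsilon_c$ be the two sums defining $\varepsilon$. Then
$$\|b\|_1\|c\|_1\ge\big(\langle b,u\rangle+\varepsilon_b\big)\big(\langle c,v\rangle+\varepsilon_c\big)\ge(1+\varepsilon_b)(1+\varepsilon_c-\varepsilon/4)\ge1+\varepsilon/2.\qquad\square$$

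### Proof of Theorem 1

By (E4) and (1), $N_\gamma(a)=N_\gamma(s)=1$. Let $\Delta$ be the bracket in (2), which is invariant under equivalence. Rescaling shows that
$$\operatorname{dist}(b,c)\le2+2\sqrt{N_\gamma(b)N_\gamma(c)}\le4+\Delta .$$
If $\Delta>\eta^2$, this is at most $5\eta^{-2}\Delta$.

Otherwise, pass to the equivalent pair given by Lemma 2, and note that $\operatorname{dist}(b,c)\le\ell$. If $\ell=0$ or $k\|w\|_2>\eta\ell$, then $\ell\le\Delta/\eta$. In the remaining case, Lemma 3 gives $\ell\lesssim\varepsilon\le2\Delta$. Taking $C_0$ large covers all cases. □

### Proof of Corollaries 1 and 3

Suppose that $b*c=a*s$ and $N_\gamma(b)N_\gamma(c)\le1$. By (2), $\operatorname{dist}(b,c)=0$. Thus $b,c\ne0$, the infimum defining the distance is attained, and $(b,c)$ is equivalent to $(a,s)$.

A feasible pair of cost at most $2$ in (P0) satisfies these assumptions. Its scale $\alpha$ obeys $|\alpha|+1/|\alpha|\le2$, so $\alpha=\pm1$. This proves Corollary 1.

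If the second alternative of Corollary 3 fails, then $N_\gamma(b)N_\gamma(c)=\|b\|_1\|c\|_1\le1$, and the first alternative follows. □

### Proof of Corollary 2

Put $K_0=L^{C_0}k$ and $\omega_0=\omega/k$, so that $\lambda=K_0/\omega_0$. Let $r=\|x-b*c\|_2$. Comparison with $(a,s)$ gives
$$\lambda r^2+N_\gamma(b)+N_\gamma(c)\le\lambda\omega_0^2+2.\tag{15}$$
The triangle inequality gives $\|b\|_1\|c\|_1\ge1-\operatorname{dist}(b,c)$. So, by (2), $N_\gamma(b)N_\gamma(c)\ge1-K_0\|w\|_2$, whether or not this product exceeds $1$. It follows that $N_\gamma(b)+N_\gamma(c)\ge2-2K_0(r+\omega_0)$.

Substituting in (15) gives $r\le3\omega_0$, hence $k\|w\|_2\le4\omega$. Also, (15) implies
$$N_\gamma(b)N_\gamma(c)\le(1+K_0\omega_0/2)^2\le1+2L^{C_0}\omega .$$
The claim follows from (2). □

### Proof of Proposition 1

For $\gamma\ge1$, this is Lemma 1. Let $L^5/\sqrt\nu\le\gamma<1$ and $x=a*s$. The bounds $\|a\|_*,\|s\|_*\le L^2/\sqrt k$ in (E4) do not use (1). They give $\|x\|_*\le L^4/k$ and
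$$\|x\|_1\le\min(1,L^4\sqrt T/k)\le\sqrt2\,L^4/\sqrt\nu .$$
Since $\nu\le2k$,
$$N_\gamma(\delta_0)N_\gamma(x)=\max\Big(\frac{\|x\|_1}\gamma,\frac{\|x\|_*}{\gamma^2}\Big)\le\frac2L<1\le N_\gamma(a)N_\gamma(s).\qquad\square$$
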